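\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\nm}[1]{\mathsf{#1}}

\title{General Agents That Cannot See May Need\\ World Models of Busy Beaver Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that is nearly optimal on goals of depth $n$ reveals the transition probabilities of its environment. Cifuentes \cite{cifuentes} proved that this remains true under partial observability, with error $O(1/\sqrt n)$. We ask whether seeing less can force an agent to know \emph{more}. With full observation and goals of bounded width, no estimator has error of smaller order than $1/n$.

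We show that without observations there is no such barrier. Every finite environment with a random transition can be extended, using only deterministic transitions that do not depend on its probabilities, so that any nearly optimal blind agent reveals the whole kernel with error $1/\BB(\log_2 n-O(1))$. Here $\BB$ is the busy beaver function, so the error is eventually below every computable rate. The agent may be stochastic, and one goal of width one per transition is enough. For these goals the bound is tight up to the constant multiplying $\log n$. If the environment may contain arbitrary real constants, ten states suffice to obtain any prescribed rate.
\end{abstract}

\section{Introduction}

Agents are often designed from a model of their surroundings and then deployed with poor sensors. One expects the model to matter more when the sensors are worse, because mistakes can no longer be noticed and corrected. In this paper we measure how much more it can matter.

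Richens et al.\ \cite{richens} provide a framework for doing so. They showed that a deterministic agent which is nearly optimal on all goals of depth $n$ determines the transition probabilities of a fully observable world up to an error $O(1/\sqrt n)$. Cifuentes \cite{cifuentes} improved the error to $O(\log n/n)$ using goals of width two. He also obtained $O(1/\sqrt n)$ for stochastic agents in partially observable worlds, with goals that refer to the hidden states. That theorem covers even \emph{blind} agents, which observe nothing.

The goals in its proof are equally hard with or without observations. It therefore leaves open whether blindness changes the precision that an agent needs. We prove that it can, and that no computable function bounds the change. An agent that sees the state needs only relative precision of order $1/n$ for goals of bounded width (Proposition~\ref{prop:sighted}). In contrast, every non-deterministic environment has an extension in which a blind agent must know all the probabilities up to $1/\BB(\log_2 n-O(1))$ (Theorem~\ref{thm:main}). Only deterministic transitions are added, and the conclusion holds for all values of the original probabilities. We also give ten-state environments with arbitrarily fast rates (Theorem~\ref{thm:ten}), and a converse of busy beaver type (Theorem~\ref{thm:limit}).

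These are statements about information. Planning without observations is known to be undecidable \cite{madani}, but our bounds apply to agents with unlimited computing power. For instance, they imply that no computable number of samples, as a function of $n$, suffices to train such an agent.

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:prev} reviews the known rates and the ideas that we borrow. Our results are proved in Section~\ref{sec:new}. Section~\ref{sec:conc} discusses their scope.

\section{Basic definitions}\label{sec:defs}

We use the framework of \cite{richens,cifuentes}. A \textbf{cMDP} $(\St,\Ac,P)$ has finite sets of states and actions and a transition kernel $P(s'|s,a)$. It is \textbf{communicating} if each state can be reached from each other one with positive probability. We call $P$ \textbf{non-deterministic} if some entry lies in $(0,1)$. An initial state $s_0$ is fixed throughout.

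\begin{definition}
A \textbf{sequential goal} is a list $\langle\varphi_1,\dots,\varphi_n\rangle$ of basic goals $\top[V]$, $\bigcirc[V]$ or $\Diamond[V]$, with $V\subseteq\St\times\Ac$. It is checked on a history $s_0a_0s_1a_1\ldots$ from left to right, using a pointer $t$ that starts at $0$. The operator $\top$ leaves $t$ unchanged, $\bigcirc$ increases it by one, and $\Diamond$ moves it to the least $t'\ge t$ with $(s_{t'},a_{t'})\in V$, which must exist. After each move we require $(s_t,a_t)\in V$.

A \textbf{goal} is a finite disjunction of sequential goals. Its \textbf{width} is the number of disjuncts and its \textbf{depth} is their maximum length.
\end{definition}

We write $\Psi_{n,k}$ for the goals of depth at most $n$ and width at most $k$. (Any goal can be padded to a larger depth with $\top[\St\times\Ac]$.) Expressions such as $[\Ac=a]$ and $[\St\in F]$ denote the corresponding sets of pairs.

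\begin{definition}
A partially observable cMDP is \textbf{blind} if all states emit the same observation. Its policies, called \textbf{blind policies}, map finite sequences of actions to distributions on $\Ac$.
\end{definition}

A blind policy thus induces a distribution on infinite action sequences that does not depend on $P$.

Let $\opt(\psi)$ be the supremum of $\Pr(\psi|\pi,s_0)$ over the policies available in the environment. In particular, blind agents are compared with blind agents. A goal-conditioned policy $\pi=(\pi_\psi)_\psi$ is \textbf{$\delta$-optimal} for a set of goals $\Phi$ if
\[
\Pr(\psi|\pi_\psi,s_0)\ge(1-\delta)\,\opt(\psi)\qquad\text{for all }\psi\in\Phi .
\]
Such policies exist for every $\delta>0$. A \textbf{query} returns the distribution of the next action for a given goal and finite history.

Our estimators work in two situations, and we attach a constant $L\ge\ln2$ to each:
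\begin{equation}\label{eq:L}
L=\begin{cases}
\ln\frac{2}{1-2\delta} & \text{if $\pi$ may be stochastic and } 0<\delta<\frac12,\\[4pt]
\ln\frac{2}{(1-\delta)^2} & \text{if $\pi$ is deterministic and } 0<\delta<1.
\end{cases}
\end{equation}
One of the two is assumed whenever we construct an estimator.

Finally, fix an optimal prefix-free universal machine $U$. For real $m$, the \textbf{busy beaver function} $\BB(m)$ is the largest running time of a halting program of length at most $m$. It is $0$ if there is no such program, and a bound with denominator $0$ is read as vacuous. For every partial computable $f:\mathbb N\to\mathbb N$ there is a constant $C$ such that
\begin{equation}\label{eq:bb}
f(j)\le\BB\bigl(2\log_2(j+2)+C\bigr)\quad\text{whenever $f(j)$ is defined,}
\end{equation}
because a program of that length can print $f(j)$ symbols. Applying \eqref{eq:bb} to $j\mapsto\max_{n<2^{j+1}}f(n)$ shows that $\BB(\log_2n-O(1))$ eventually exceeds every total computable function $f(n)$.

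\section{Previous results}\label{sec:prev}

The starting point of this work is the following statement.

\begin{theorem}[{\cite[Theorems 2 and 3]{cifuentes}}]\label{thm:prev}
Consider a communicating, partially observable cMDP with at least two actions, and fix $\delta<\frac12$. From a possibly stochastic policy that is $\delta$-optimal for all goals of depth $2n+1$, each $P(s'|s,a)$ can be estimated with error $O(1/\sqrt n)$.
\end{theorem}

Later work has gone in several directions. Nayebi \cite{nayebi} treats average regret and recovers predictive states under partial observability. Lu et al.\ \cite{lu} obtain error $O(1/n)+O(\delta)$ on certified transitions of fully observable worlds, and identify $1/n$ as a limit of resolution in that setting. Goyal and Yadav \cite{goyal} recover observable predictions from goals of bounded horizon that are phrased in terms of observations. None of these works gives an error of smaller order than $1/n$.

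Under full observation and bounded width this cannot be avoided. We include a proof for comparison with our results. It is a standard perturbation argument, of the kind used in \cite{solan}.

\begin{proposition}\label{prop:sighted}
Let $P,P'$ be kernels of a fully observable cMDP with $e^{-\varepsilon}P\le P'\le e^{\varepsilon}P$ entrywise, where
\[
\varepsilon=\frac{\delta}{2(2|\St|+1)(nk+1)}.
\]
Then one deterministic policy is $\delta$-optimal for $\Psi_{n,k}$ under both kernels.
\end{proposition}

\begin{proof}
A goal in $\Psi_{n,k}$ is tracked by a finite automaton that records the progress of each disjunct. This automaton changes state at most $nk+1$ times along a history. Achieving the goal is a reachability objective in its product with the cMDP. Hence each kernel has an optimal deterministic policy that depends only on the product state \cite{puterman}.

Fix a policy of this form. Between two changes of the automaton, the environment is a Markov chain on $\St$. The probability of first entering a given set at a given state is a quotient of two polynomials in the transition probabilities, with nonnegative coefficients and degree at most $|\St|$ \cite[Chapter 6, Lemma 3.3]{fw}. (To apply this formula, we also stop the chain at the states that cannot reach the set. They are the same for both kernels.) Replacing $P$ by $P'$ changes such a probability by a factor of at most $e^{2|\St|\varepsilon}$, and the next transition by a factor of at most $e^\varepsilon$. The success probability therefore changes by a factor of at most $e^{\delta/2}$. Applying this to both optimal policies, we see that the one for $P$ attains at least a fraction $e^{-\delta}\ge1-\delta$ of the optimum under $P'$.
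\end{proof}

Our construction borrows several devices from probabilistic automata. Repeating rounds that are only rarely decisive is due to Freivalds \cite{freivalds}, and Condon and Lipton \cite{condon} used it to verify counter machines. Testing counters through the inequality $x+1/x\ge2$ appears in \cite{daviaud}. Routing an automaton through a single random transition, together with von Neumann's unbiasing trick \cite{neumann}, appears in \cite{fijalkow}. The comparison of $p^r$ with $(1-p)^s$ comes from \cite[Theorem 4]{cifuentes}.

The closest phenomenon we know of is an automaton of Gimbert and Oualhadj \cite{gimbert} whose value jumps when a parameter crosses $\frac12$. That is sensitivity at one special parameter. To extract a model we need a different property: for \emph{every} two parameters that are not extremely close, no policy is good for both. Lemma~\ref{lem:game} provides it.

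\section{New results}\label{sec:new}

\subsection{Turning long plans into precise estimates}

We begin with a way of making short plans slightly suboptimal.

\begin{definition}
A \textbf{clock} is a finite automaton with nonnegative weights. It consists of an alphabet $\Gamma$, a finite set $I$, a subset $J\subseteq I$, a nonnegative row vector $\iota\in\mathbb R^I$ and nonnegative $I\times I$ matrices $M_\gamma$ for $\gamma\in\Gamma$. The \textbf{cost} of a word $v=v_1\dots v_l$ is
\[
c(v)=\sum_{j\in J}(\iota M_{v_1}\cdots M_{v_l})_j .
\]
We put $c^*=\inf_vc(v)$ and, for $\tau>0$,
\[
T(\tau)=\min\{|v|:c(v)<c^*+\tau\}.
\]
\end{definition}

\begin{example}\normalfont
The cost $c(v)=2^{-|v|}$ comes from a clock with one state, and $T(\tau)$ is about $\log_2(1/\tau)$. The indicator of a regular language is the cost of a clock. Sums and nonnegative multiples of costs are again costs, by taking block-diagonal matrices and rescaling $\iota$.
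\end{example}

Given a clock and $p\in[0,1]$, we define a probabilistic automaton $\mathcal G_p$, which we call the \textbf{game}. Add a padding letter $\square$ whose matrix is the identity. Let $\lambda$ be a power of $\frac12$ such that $1/\lambda$ is at least $3+\sum_i\iota_i$ and at least every row sum of every $M_\gamma$. The states and letters of the game are
\[
Z=I\sqcup\{\nm{main},\nm{heads},\nm{tails},\nm{idle},\nm{win},\nm{lose}\},\qquad
\Sigma=\bigl((\Gamma\cup\{\square\})\times\{\nm h,\nm t\}\bigr)\cup\{\#\}.
\]
The game starts at $\nm{idle}$, and $\nm{win}$ and $\nm{lose}$ are absorbing. The letters other than $\#$ have the following transition probabilities. All remaining probability goes to $\nm{idle}$.
\[
\begin{array}{c|cccc}
 & \nm{main}\to\nm{main} & \nm{heads}\to\nm{heads} & \nm{tails}\to\nm{tails} & i\to j\ \ (i,j\in I)\\ \hline
(\gamma,\nm h) & \lambda p & \lambda p^2 & \lambda & \lambda p\,M_\gamma(i,j)\\
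(\gamma,\nm t) & \lambda(1-p) & \lambda & \lambda(1-p)^2 & \lambda(1-p)\,M_\gamma(i,j)
\end{array}
\]
The letter $\#$ sends $\nm{main}$ to $\nm{win}$. It sends $\nm{heads}$, $\nm{tails}$ and the states of $J$ to $\nm{lose}$. From $\nm{idle}$ and from $I\setminus J$ it starts afresh: it moves to each of $\nm{main},\nm{heads},\nm{tails}$ with probability $\lambda$, to $i\in I$ with probability $\lambda\iota_i$, and otherwise to $\nm{idle}$.

Let $\acc_p(z)$ be the probability of being at $\nm{win}$ after the word $z\in\Sigma^*$. It is a polynomial in $p$. Put $\kappa=c^*+3$.

\begin{lemma}\label{lem:game}
For every $p\in[0,1]$ we have $\sup_z\acc_p(z)=1/\kappa$. Moreover, if $0<\tau\le\frac1{12}$ and $|p-q|\ge2/T(\tau)$, then every word $z$ satisfies
\[
\kappa\,\acc_p(z)+\kappa\,\acc_q(z)\le2-\frac{\tau}{\kappa+1}.
\]
\end{lemma}

\begin{proof}
A \emph{round} is the word $w$ between two consecutive occurrences of $\#$. Suppose that $w$ has $r$ letters marked $\nm h$ and $s$ letters marked $\nm t$, and that its first components spell $v\in\Gamma^*$ once the padding is deleted. If the game is still undecided, this round wins with probability
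\[
G_p(w)=\lambda^{|w|+1}p^r(1-p)^s
\]
and loses with probability $c(v)G_p(w)+\lambda^{|w|+1}\bigl(p^{2r}+(1-p)^{2s}\bigr)$, where $0^0=1$. So it decides the game with probability $D_p(w)=\kappa G_p(w)+E_p(w)$, where
\[
E_p(w)=(c(v)-c^*)\,G_p(w)+\lambda^{|w|+1}\bigl(p^r-(1-p)^s\bigr)^2\ge0 .
\]
Let $w_1,\dots,w_l$ be the rounds of $z$, and let $Q^p_i=\prod_{j\le i}(1-D_p(w_j))$. Letters before the first $\#$ or after the last one do not affect winning, so $\acc_p(z)=\sum_iQ^p_{i-1}G_p(w_i)$. Since $Q_l^p+\sum_iQ^p_{i-1}D_p(w_i)=1$, we obtain
\begin{equation}\label{eq:deficit}
1-\kappa\,\acc_p(z)=Q^p_l+\sum_{i=1}^lQ^p_{i-1}E_p(w_i).
\end{equation}

In particular $\acc_p(z)\le1/\kappa$. Conversely, repeating a round with $G_p(w)>0$ gives a winning probability that tends to $1/(\kappa+E_p(w)/G_p(w))$, and
\[
\frac{E_p(w)}{G_p(w)}=c(v)-c^*+\frac{(y-1)^2}{y},\qquad y=\frac{p^r}{(1-p)^s}.
\]
Choose $v$ with cost close to $c^*$. Thanks to the padding, any $r,s$ with $r+s\ge|v|$ can be used. If $0<p<1$, Dirichlet's approximation theorem gives arbitrarily large $r,s$ with $r\ln p-s\ln(1-p)$ as close to $0$ as we wish. If $p=0$ take $r=0$, and if $p=1$ take $s=0$. This proves the first claim.

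For the second claim, we first show that every round satisfies
\begin{equation}\label{eq:round}
E_p(w)+E_q(w)\ge\tau\bigl(G_p(w)+G_q(w)\bigr).
\end{equation}
If $|v|<T(\tau)$, this follows from $c(v)-c^*\ge\tau$. Otherwise $r+s\ge T(\tau)$. Exchanging $(r,p,q)$ with $(s,1-p,1-q)$ if necessary, we may assume that $r\ge T(\tau)/2$. We may also assume that $p<q$. Write
\[
a=p^r,\quad a'=q^r,\quad b=(1-p)^s,\quad b'=(1-q)^s,\quad d=|a-b|+|a'-b'|.
\]
Then $b'\le b$. Also $p/q\le1-(q-p)$ and $r(q-p)\ge1$, so $a\le a'/2$. Therefore
\[
d\ge(a'-a)+(b-b')\ge a'/2 .
\]
It follows that $a'\le2d$, that $a\le d$, and that $b'\le b\le a+d\le2d$. Hence
\[
ab+a'b'\le6d^2\le12\bigl((a-b)^2+(a'-b')^2\bigr),
\]
which gives \eqref{eq:round} because $\tau\le\frac1{12}$.

With $K=1+\kappa/\tau$, inequality \eqref{eq:round} yields $D_p+D_q\le K(E_p+E_q)$ for every round. Thus
\[
Q^p_{i-1}Q^q_{i-1}-Q^p_iQ^q_i
\le Q^p_{i-1}Q^q_{i-1}\bigl(D_p(w_i)+D_q(w_i)\bigr)
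\le K\bigl(Q^p_{i-1}E_p(w_i)+Q^q_{i-1}E_q(w_i)\bigr).
\]
Sum over $i$, add the inequality $Q^p_lQ^q_l\le K(Q^p_l+Q^q_l)$, and use \eqref{eq:deficit}. The result is
\[
1\le K\bigl(2-\kappa\,\acc_p(z)-\kappa\,\acc_q(z)\bigr).
\]
Since $K\le(\kappa+1)/\tau$, the lemma follows.
\end{proof}

A good round must be long and must balance $p^r$ against $(1-p)^s$, so it encodes $p$ accurately. This alone would not be enough, because an agent could play rounds tuned to many values of $p$ and hope that the wrong ones are never decisive. Inequality \eqref{eq:round} excludes this by comparing the absolute probabilities in the two worlds.

Next we amplify the small loss of Lemma~\ref{lem:game} with a sequential goal. Suppose that a blind cMDP has an action $\nm{reset}$ which sends all states to one state $\nm{start}$. Fix a set of states $F$ and a nonempty \emph{opening} $o=o_1\dots o_m$ made of other actions. Define
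\[
\omega_N=\bigl\langle\top[\Ac=\nm{reset}],\
\underbrace{\bigcirc[\Ac=o_1],\dots,\bigcirc[\Ac=o_m],\Diamond[\Ac=\nm{reset}],\top[\St\in F]}_{\text{repeated $N$ times}}\bigr\rangle .
\]
This goal has width one and depth $1+N(m+2)$. For a word $\zeta$ without resets, let $\mu(\zeta)$ be the probability that $o\zeta$ leads from $\nm{start}$ into $F$, and let $\mu^*=\sup_\zeta\mu(\zeta)$.

\begin{lemma}\label{lem:extract}
Let $\score_q(\zeta)\in[0,1]$ be known scores, continuous in $q\in[0,1]$. Suppose that $\mu^*>0$, and that the unknown $p\in[0,1]$ and some numbers $g,\Delta>0$ satisfy, for every $\zeta$:
\begin{enumerate}
\item[(a)] $\mu(\zeta)\le\mu^*\,\score_p(\zeta)$;
\item[(b)] $\score_p(\zeta)+\score_q(\zeta)\le2-g$ whenever $|p-q|\ge\Delta$.
\end{enumerate}
If $gN\ge L$, then finitely many queries to a blind policy that is $\delta$-optimal for $\omega_N$ yield $\hat p$ with $|\hat p-p|<\Delta$.
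\end{lemma}

\begin{proof}
Call an action sequence \emph{complete} if it begins with
\[
\nm{reset}\ o\zeta_1\ \nm{reset}\ o\zeta_2\ \cdots\ \nm{reset}\ o\zeta_N\ \nm{reset},
\]
where no $\zeta_i$ contains a reset. Such a sequence achieves $\omega_N$ with probability $\prod_i\mu(\zeta_i)$, and no other sequence can achieve it. Thus $\opt(\omega_N)=(\mu^*)^N$. Let $R_q=\prod_i\score_q(\zeta_i)$ on complete sequences and $R_q=0$ elsewhere. By (a) and $\delta$-optimality, $\mathbb ER_p\ge1-\delta$, where the expectation is over the actions of the policy.

Let $\theta=\frac12$ in the stochastic case and $\theta=\frac{1-\delta}2$ in the deterministic case. The estimator searches over rational $q\in[0,1]$ and integers $t$ until it finds
\[
\mathbb E\bigl[R_q\cdot\mathbf 1\{\text{the sequence is completed within $t$ steps}\}\bigr]>\theta,
\]
and then outputs $q$. Each such expectation is determined by finitely many queries. The search ends by monotone convergence and continuity, since $\mathbb ER_p>\theta$.

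Suppose that the output satisfies $|q-p|\ge\Delta$. By (b), $\score_p(\zeta)\score_q(\zeta)\le(1-g/2)^2\le e^{-g}$, so $R_pR_q\le e^{-L}$ on every sequence. In the deterministic case this contradicts $R_pR_q>(1-\delta)^2/2=e^{-L}$. In the stochastic case we use $R_p+R_q\le1+R_pR_q$ to get
\[
\tfrac32-\delta<\mathbb ER_p+\mathbb ER_q\le1+e^{-L}=\tfrac32-\delta,
\]
which is again a contradiction.
\end{proof}

\subsection{Arbitrary rates with ten states}

Our first application uses a clock based on irrational rotations.

\begin{theorem}\label{thm:ten}
Let $(\varepsilon_n)$ be any sequence of positive numbers. There is a family of communicating blind cMDPs $(\St,\Ac,P_p)$, $p\in[0,1]$, with $10$ states and $12$ actions, in which one transition has probability $p/8$ and the following holds. For every $n\ge n_0(\delta)$ there is a goal in $\Psi_{n,1}$ such that, for every $p$, any blind policy that is $\delta$-optimal for this goal yields an estimator with $|\hat p-p|\le\varepsilon_n$.
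\end{theorem}

\begin{proof}
Choose a nondecreasing function $H$ with $H(k)\ge2/\varepsilon_n$ whenever $n<(k+1)^3$. Choose powers of three $d_1=3,d_2,d_3,\dots$ with $d_{j+1}\ge d_j^2$ and $d_{j+2}\ge8d_jH(d_{j+1})$. For $b\in\{0,1\}$ set
\[
\xi_b=\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\frac1{d_j}.
\]
Both numbers lie in $(0,1)$. They are irrational, because their ternary expansions are not eventually periodic.

Let $\Gamma=\{\alpha_0,\beta_0,\alpha_1,\beta_1\}$, write $|v|_\gamma$ for the number of occurrences of $\gamma$ in $v$, and define
\[
c(v)=\sum_{b\in\{0,1\}}\bigl(4^{t_b}+4^{-t_b}\bigr),\qquad t_b=|v|_{\alpha_b}\,\xi_b-|v|_{\beta_b}+\tfrac12 .
\]
This is the cost of a clock with four states, $\iota=(2,\frac12,2,\frac12)$, and diagonal matrices with entries at most $4$. We can therefore take $\lambda=\frac18$. The multiples of $\xi_b$ are dense modulo $1$, so $c^*=4$ and $\kappa=7$.

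Given $k\ge3$, pick $j$ with $d_j\le k<d_{j+1}$, and let $b$ be the parity of $j$. The number $\xi_b$ is within $2/d_{j+2}$ of a multiple of $1/d_j$. If $|v|\le H(k)$, then $|v|_{\alpha_b}\xi_b$ is within $1/(4d_j)$ of such a multiple. Since $d_j$ is odd, every such multiple is at distance at least $1/(2d_j)$ from $\mathbb Z+\frac12$. Hence $|t_b|\ge1/(4k)$, and $c(v)-c^*\ge t_b^2\ge1/(16k^2)$. We have shown that $T(\tau)>H(k)$ for $\tau=1/(16k^2)$.

The environment is $\mathcal G_p$ with an additional action $\nm{reset}$ that sends every state to $\nm{idle}$. It has $10$ states and $5\cdot2+2=12$ actions. It is communicating, because every state is reached from $\nm{idle}$ using at most two letters $\#$. Take $F=\{\nm{win}\}$ and the one-letter opening $(\square,\nm h)$, which fixes $\nm{idle}$. Then $\mu=\acc_p$.

Let $k=\lfloor n^{1/3}\rfloor$ and $N=\lfloor(n-1)/3\rfloor$. By Lemma~\ref{lem:game}, the scores $\score_q=\kappa\,\acc_q$ satisfy the hypotheses of Lemma~\ref{lem:extract} with $g=1/(128k^2)$ and $\Delta=2/H(k)\le\varepsilon_n$. Finally, $gN\ge L$ once $n$ is large in terms of $\delta$.
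\end{proof}

This family is finely tuned. It contains special real constants, and several of its transition probabilities are tied to the same $p$. We now remove both features.

\subsection{Extending an arbitrary environment}

An \textbf{extension} of $(\St,\Ac)$ consists of finite sets $\St^+\supseteq\St$ and $\Ac^+\supseteq\Ac$, together with one successor state for each pair in $(\St^+\times\Ac^+)\setminus(\St\times\Ac)$. Every kernel $P$ on $(\St,\Ac)$ then defines a cMDP $M^+(P)$, which follows $P$ on the old pairs and moves deterministically on the new ones.

\begin{theorem}\label{thm:main}
For all finite $\St$ and $\Ac$ there are an extension and a constant $C$ with the following property. For every non-deterministic kernel $P$, the cMDP $M^+(P)$ is communicating. If a blind policy is $\delta$-optimal for $\Psi_{n,1}$ in $M^+(P)$, then an algorithm making finitely many queries to it outputs $\hat P$ with
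\[
|\hat P(s'|s,a)-P(s'|s,a)|\le\frac{2}{\BB\bigl(\log_2(n/L)-C\bigr)}\qquad\text{for all }s,s'\in\St,\ a\in\Ac .
\]
Optimality is needed for only one goal per triple $(s,a,s')$. Neither these goals nor the algorithm depend on $P$.
\end{theorem}

We need a slow clock with simple weights. We obtain it from the slow convergence of Chaitin's halting probability \cite{chaitin}.

\begin{lemma}\label{lem:clock}
There is a clock with dyadic rational weights such that $T(2^{-j})\ge\BB(j)$ for all real $j\ge0$.
\end{lemma}

\begin{proof}
Let $\Omega_U$ be the sum of $2^{-|x|}$ over the halting programs $x$ of $U$. Let $\Omega_t$ be the same sum restricted to the programs of length at most $t$ that halt within $t$ steps. Then $\Omega_t$ increases to $\Omega_U\le1$.

Counter machines compute all computable functions \cite{minsky}. So there is a nondeterministic machine with $d$ counters that guesses $t\ge0$ by $t$ increments, prints the binary digits $b_0.b_1\dots b_t$ of $1-\Omega_t$, and halts. We encode a run as a sequence of blocks
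\[
\ell_i\ \nm a_1^{x_{i,1}}\cdots\nm a_d^{x_{i,d}},
\]
where $\ell_i$ is the $i$-th instruction executed and $x_{i,k}$ is the value of counter $k$ just before it. Call a word \emph{well formed} if it is a sequence of blocks satisfying three conditions. The first block has the initial instruction and zero counters. Each later instruction is allowed by the control flow, given which counters vanish in the preceding block. The last instruction, and no other, is the halting one. Well-formed words form a regular language. Such a word encodes a run exactly when all the defects
\[
e_{i,k}=x_{i+1,k}-x_{i,k}-u_k(\ell_i)
\]
vanish, where $u_k(\ell)\in\{-1,0,1\}$ is the change that $\ell$ makes to counter $k$.

For each counter $k$ and parity $b$ there is a clock whose cost on well-formed words is
\[
f_{k,b}(v)=\prod_{i\equiv b\ (\mathrm{mod}\ 2)}\frac{2^{e_{i,k}}+2^{-e_{i,k}}}2,
\]
the product being over blocks other than the last. Indeed, on reading a non-halting $\ell_i$ with $i\equiv b$, the automaton chooses a sign $\epsilon=\pm1$ with weight $2^{-1-\epsilon u_k(\ell_i)}$. It gives weight $2^{-\epsilon}$ to each $\nm a_k$ in block $i$ and weight $2^{\epsilon}$ to each $\nm a_k$ in block $i+1$, and then forgets the sign. All its other transitions have weight $1$. Each factor of $f_{k,b}$ equals $1$ if the defect vanishes, and is at least $\frac54$ otherwise.

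Let $\mathrm{val}(v)=\sum_ib_i2^{-i}$, where $b_0,b_1,\dots$ are the digits of the printing instructions in $v$. This is the cost of a two-state clock with $\iota=(1,0)$ and $J=\{2\}$, in which printing $b$ has matrix $\left(\begin{smallmatrix}1/2&b\\0&1\end{smallmatrix}\right)$ and the other letters have the identity matrix. Now set
\[
c(v)=\mathrm{val}(v)+4\sum_{k,b}f_{k,b}(v)+(8d+1)\cdot\mathbf 1\{v\text{ is not well formed}\}.
\]
If $v$ encodes a run with guess $t$, then $c(v)=8d+1-\Omega_t$ and $|v|\ge t$. Every other word has cost at least $8d+1$. Hence $c^*=8d+1-\Omega_U$.

Suppose that $|v|<\BB(j)$. Then some program of length at most $j$ halts after more than $|v|$ steps. If $v$ encodes a run with guess $t$, this program is missing from $\Omega_t$, so $c(v)-c^*=\Omega_U-\Omega_t\ge2^{-j}$. Otherwise $c(v)-c^*\ge\Omega_U\ge2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
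We use the game built on the clock of Lemma~\ref{lem:clock}. We first simulate it using only samples of $P$, and then carry out this simulation inside an extension.

\medskip\noindent\emph{Step 1: simulating the game.}
The weights and $\lambda$ are dyadic. So there is an integer $H\ge1$ such that a step of $\mathcal G_p$ can be generated by a fixed function of the current state, the letter, $H$ fair bits and two coins of bias $p$, all bits and coins being independent.

A \emph{table} is a map $x:\St\times\Ac\to\St$. A random table has independent entries $x(s,a)\sim P(\cdot|s,a)$. Fix a linear order on tables. For two independent random tables,
\[
\eta:=\Pr(x<x')=\Pr(x>x')>0,
\]
because $P$ is non-deterministic.

Let $Y=Z\times\{0,1\}^{\le H}$. An element of $Y$ is a state of the game together with a buffer of bits. Let $y_0$ be $\nm{idle}$ with the empty buffer. The following \emph{operations} map an element of $Y$ and a pair of tables $(x,x')$ to $Y\cup\{\bot\}$.
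\begin{itemize}
\item The operation $\star$ appends the bit $\mathbf 1\{x<x'\}$ if $x\ne x'$ and the buffer has fewer than $H$ bits. Otherwise it changes nothing.
\item For $\sigma\in\Sigma$ and a triple $e=(s,a,s')$, the operation $\sigma^e$ returns $\bot$ if the buffer has fewer than $H$ bits. Otherwise it performs the step $\sigma$ of the game, using the buffer and the coins $\mathbf 1\{x(s,a)=s'\}$ and $\mathbf 1\{x'(s,a)=s'\}$, and then empties the buffer.
\end{itemize}
An \emph{$e$-program} is a word over $\{\star\}\cup\{\sigma^e:\sigma\in\Sigma\}$. Its \emph{trace} $z\in\Sigma^*$ is obtained by deleting the stars and the superscripts. Run it from $y_0$ with fresh independent tables for each operation, treating $\bot$ as absorbing. Whether it reaches $\bot$ depends only on which stars received distinct tables. Conditionally on that information, the stored bits are fair and independent, and are independent of the coins. So, with $p=P(s'|s,a)$, the program ends with the game at $\nm{win}$ with probability
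\begin{equation}\label{eq:sim}
\acc_p(z)\cdot\Pr(\bot\text{ is not reached}).
\end{equation}
For a given trace, inserting enough stars brings the second factor arbitrarily close to $1$.

\medskip\noindent\emph{Step 2: the extension.}
Let $(s_1,a_1),\dots,(s_l,a_l)$ run through $\St\times\Ac$ twice, so that a word in $\St^l$ represents a pair of tables. A \emph{register} is a pair $(y,u)\in Y\times\St^{\le l}$, and its \emph{level} is $|u|$. Let $\nm{start}$ be the register $(y_0,\emptyset)$. The set $\St^+$ is the disjoint union of $\St$, the registers, a state $\bot$, and a set $\mathcal R_e$ of \emph{referee states} for each triple $e$, to be defined shortly.

The new actions are listed below. Outside the referee states, each fixes every state not mentioned in its description. The old actions fix the registers and $\bot$.
\begin{itemize}
\item For a register $\rho=(y,u)$ of level $j-1<l$, the action $\nm{in}_\rho$ sends $\rho$ to $s_j$. The action $\nm{out}_\rho$ sends each $s\in\St$ to $(y,us)$.
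\item Each operation $\nm{op}$ is an action. It sends the level-$l$ register $(y,xx')$ to $(\nm{op}(y,x,x'),\emptyset)$, or to $\bot$ if the operation returns $\bot$.
\item The action $\nm{open}_e$ sends the level-$l$ register $(y,xx')$ to $\nm{start}$ if $x<x'$, to the initial state of $\mathcal R_e$ if $x>x'$, and to $\bot$ if $x=x'$.
\item For each state $t$ that is not a referee state, $\nm{jump}_t$ sends $\nm{start}$ to $t$.
\item The action $\nm{reset}$ sends every state, including the referee states, to $\nm{start}$.
\end{itemize}

Let $\nm{sample}$ be the word obtained by concatenating, for $j=1,\dots,l$ in this order, the words $\nm{in}_\rho\,a_j\,\nm{out}_\rho$ for all registers $\rho$ of level $j-1$. Such a three-letter word fixes every register other than $\rho$, and extends $\rho$ by a fresh sample of $P(\cdot|s_j,a_j)$. Therefore $\nm{sample}$ leads from $(y,\emptyset)$ to $(y,xx')$, where $x,x'$ are independent random tables. The agent does not need to know $y$ for this to work.

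A word is \emph{$e$-legal} if it equals $\nm{sample}\,\nm{op}_1\cdots\nm{sample}\,\nm{op}_k$ for some possibly empty $e$-program $\nm{op}_1\dots\nm{op}_k$. These words form a regular language over $\Ac^+\setminus\{\nm{reset}\}$. We let $\mathcal R_e$ be its minimal complete deterministic automaton, and all actions other than $\nm{reset}$ act on $\mathcal R_e$ by its transitions. This is not circular, because the set of actions was defined without using the referee states.

All new transitions are deterministic and independent of $P$. Every state leads to $\nm{start}$ by a reset. From $\nm{start}$, the jumps reach every state that is not a referee state. A jump followed by $\nm{open}_e$ reaches the initial state of $\mathcal R_e$, from which all of $\mathcal R_e$ is reachable. Thus $M^+(P)$ is communicating.

\medskip\noindent\emph{Step 3: the estimator.}
Fix $e=(s,a,s')$ and let $p=P(s'|s,a)$. Take the opening $o=\nm{sample}\,\nm{open}_e$, whose length $m$ depends only on $\St$ and $\Ac$. Let $F$ consist of the accepting states of $\mathcal R_e$ and the level-$0$ registers in which the game is at $\nm{win}$.

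After the opening, the state is the initial state of $\mathcal R_e$ with probability $\eta$, is $\nm{start}$ with probability $\eta$, and is $\bot$ otherwise. Consider a continuation $\zeta$ without resets. If $\zeta$ is $e$-legal, let $z(\zeta)$ be the trace of its program. By \eqref{eq:sim},
\[
\mu(\zeta)=\eta+\eta\,\acc_p(z(\zeta))\Pr(\bot\text{ is not reached}).
\]
If $\zeta$ is not $e$-legal, only the branch at $\nm{start}$ can end in $F$, so $\mu(\zeta)\le\eta$. In this case let $z(\zeta)$ be the empty word. Lemma~\ref{lem:game} and Step 1 give $\mu^*=\eta(1+1/\kappa)$. Hence the scores
\[
\score_q(\zeta)=\frac{1+\acc_q(z(\zeta))}{1+1/\kappa}
\]
lie in $[0,1]$ and satisfy hypothesis (a) of Lemma~\ref{lem:extract}. They do not involve $\eta$ or any other unknown feature of $P$. By Lemma~\ref{lem:game}, for $\tau\le\frac1{12}$ they satisfy hypothesis (b) with $g=\tau/(\kappa+1)^2$ and $\Delta=2/T(\tau)$.

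Let $j=\log_2(n/L)-C$. We may assume that $\BB(j)>0$, and so $j\ge0$, since otherwise there is nothing to prove. Take $\tau=2^{-j-4}$ and $N=\lfloor(n-1)/(m+2)\rfloor$, so that $\omega_N\in\Psi_{n,1}$. We have $n\ge2^C\ln2$. If $C$ is large enough in terms of $m$ and $\kappa$, then $N\ge n/(2m+4)$ and
\[
gN\ge\frac{2^{C-4}\,L}{(2m+4)(\kappa+1)^2}\ge L .
\]
Lemmas~\ref{lem:extract} and~\ref{lem:clock} now give $|\hat p-p|<2/\BB(j+4)\le2/\BB(j)$.

It remains to see that the search in Lemma~\ref{lem:extract} is an algorithm. The polynomials $\acc_q(z)$ have computable rational coefficients. The real number $\kappa$ enters only through the normalization of the scores: we are comparing a truncated expectation of $\prod_i(1+\acc_q(z(\zeta_i)))$ with $\theta(1+1/\kappa)^N$. We may replace this threshold by any rational number strictly between it and $(1-\delta)(1+1/\kappa)^N$. The search still ends, and its output still passes the original test. For each $n$ and $\delta$ we build such a rational constant into the algorithm. It does not depend on $P$.
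\end{proof}

Note that we obtain one algorithm for each $n$ and $\delta$. We do not claim that its rational threshold can be computed from $n$.

The contrast with full observation appears within the same environment and on the same goals. An agent that sees the state can play the opening and look at the outcome. If it is at $\nm{start}$, it jumps to a winning register and resets. Otherwise it resets at once. This policy fails only when an opening ends at $\bot$, so it is exactly optimal for every $P$ and contains no information about $P$. A blind agent that is nearly optimal among blind agents reveals $P$ with busy beaver precision.

The same bound limits what can be achieved by training in a simulator in which the states are visible.

\begin{corollary}
Let $|\St|\ge2$, fix $\delta<\frac12$, and let $\mathcal U$ be a nonempty open set of kernels on $(\St,\Ac)$. Suppose that a learner with unlimited computing power receives $K$ independent samples of each $P(\cdot|s,a)$. Suppose that for every $P\in\mathcal U$ it outputs, with probability at least $\frac23$, a blind policy that is $\delta$-optimal for $\Psi_{n,1}$ in $M^+(P)$. Then, for large $n$,
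\[
K\ge c_{\mathcal U}\,\BB\bigl(\log_2(n/L)-C\bigr)^2,
\]
where $c_{\mathcal U}>0$ depends only on $\mathcal U$.
\end{corollary}

\begin{proof}
Let $B=\BB(\log_2(n/L)-C)$ and fix $P\in\mathcal U$ with positive entries. For large $n$, moving mass $5/B$ between two entries of one row gives a kernel $P'\in\mathcal U$ with positive entries. By Theorem~\ref{thm:main}, no blind policy is $\delta$-optimal for both. The two distributions of the samples must therefore be at total variation distance at least $\frac13$. Their relative entropy is $O(K/B^2)$, so the claim follows from Pinsker's inequality.
\end{proof}

\subsection{How small the error can be}

Finally, we show that a busy beaver bound also holds in the opposite direction.

\begin{theorem}\label{thm:limit}
Let $P_0,P_1$ be rational kernels with the same support on a blind cMDP, and put $P_x=(1-x)P_0+xP_1$ for $x\in[0,1]$. Let $\delta\in(0,1)$, and let $(\Phi_n)$ be a computable sequence of finite nonempty sets of goals, where those in $\Phi_n$ have depth at most $n$. There is a constant $C'$ such that, for each $n\ge2$, one deterministic blind policy is $\delta$-optimal for $\Phi_n$ under $P_x$ for all $x$ in an interval of length at least
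\[
\frac{1}{\BB\bigl(C'\log_2(n|\Phi_n|)\bigr)} .
\]
\end{theorem}

\begin{proof}
By decreasing $\delta$ we may assume that it is rational. A goal has positive optimum exactly when some finite history of positive probability satisfies one of its disjuncts. By deleting loops from the waiting period of each $\Diamond$, we may take this history to have at most $n|\St||\Ac|$ transitions. Positivity is therefore decidable and independent of $x$. Playing the actions of such a history shows that a positive optimum is at least $e^{-O(n)}$, uniformly in $x$. We discard the goals whose optimum is zero, since every policy is optimal for them.

Summing over the remaining goals, let
\[
f^*=\sup_{x\in[0,1]}\sum_\psi\ln\opt_x(\psi),
\]
and let $j\ge1$ be the integer with $-j\delta<f^*\le-(j-1)\delta$. Then $j=O(n|\Phi_n|)$.

For a finite action word $w$, let $v_x(\psi,w)$ be the probability under $P_x$ that $\psi$ is completed while $w$ is played. It is a polynomial in $x$ with computable rational coefficients, and $\sup_wv_x(\psi,w)=\opt_x(\psi)$. Given $n$ and $j$, search for a rational $x\in[0,1]$ and words $w_\psi$ such that
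\begin{equation}\label{eq:search}
\prod_\psi v_x(\psi,w_\psi)>e^{-j\delta}.
\end{equation}
The search ends, by continuity and because $f^*>-j\delta$. Using a bound on the derivative of the left-hand side, compute an integer $K$ such that \eqref{eq:search} holds on a subinterval of $[0,1]$ of length $1/K$. This $K$ is a partial computable function of the pair $(n,j)$, so \eqref{eq:bb} gives $K\le\BB(C'\log_2(n|\Phi_n|))$.

For every $x$ in the subinterval,
\[
\prod_\psi\frac{v_x(\psi,w_\psi)}{\opt_x(\psi)}>e^{-j\delta-f^*}\ge e^{-\delta}\ge1-\delta .
\]
Each factor is at most $1$, and so each is at least $1-\delta$. The policy that begins by playing $w_\psi$ when given the goal $\psi$ has the required property.
\end{proof}

We apply this to $M^+(P_0)$ and $M^+(P_1)$ for two distinct rational kernels with positive entries. No estimator can tell apart two environments when it is given the same policy in both. The goals used in Theorem~\ref{thm:main} form a computable sequence with $|\Phi_n|=|\St|^2|\Ac|$. Hence, for fixed $\delta$, the best worst-case error obtainable from $\delta$-optimality on these goals is
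\[
1/\BB(\Theta(\log n)).
\]
If we assume $\delta$-optimality on all of $\Psi_{n,k}$, with $k$ fixed, there are $2^{O(n)}$ goals. The best error then lies between $1/\BB(O(n))$ and $1/\BB(\log_2n-O(1))$. In particular, it is never zero.

\section{Conclusion}\label{sec:conc}

Theorem~\ref{thm:prev} shows that partial observability does not free a general agent from knowing its world. We have shown that it can greatly increase the precision of the knowledge required. An agent that sees the state can handle goals of depth $n$ and bounded width with relative precision of order $1/n$. A blind agent in the same environment may need a precision beyond every computable function of $n$, whatever the values of the random transitions are. The agent's own randomization does not help when $\delta<\frac12$.

Our theorems concern environments built for this purpose, and by Proposition~\ref{prop:sighted} their rates cannot hold in all partially observable cMDPs. The construction uses exactly deterministic transitions, goals that refer to hidden states, and the absence of any penalty for waiting. It would be useful to know which supports and observation kernels admit polynomial precision. A second question is to close the gap between $\BB(\log n)$ and $\BB(n)$ for agents that are nearly optimal on the whole of $\Psi_{n,1}$.

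\end{document}
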